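# Asynchronous Online Learning with Euclidean Proximity Constraints: No Violations and Nearly Network-Independent Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization by $N$ agents on a graph, where the actions of neighbors must stay within a Euclidean tolerance of at least $\rho$ in every time slot. Actions and gradients are bounded, and gradients and messages may be delayed by up to $\tau$ slots. The agents know the network and the delay bound and share a slot counter; message size and computation are unrestricted. When the agents have a common action set, we give a deterministic algorithm that never violates a constraint and has regret $\mathcal O(\sqrt{\tau T/\rho}\,\log^{5/2}(NT))$ per agent, on every connected graph and in every dimension. Neither the diameter, the degrees nor the spectral gap enters this bound. A lower bound on paths shows that it is optimal in $T$, $\tau$ and $\rho$ up to the logarithmic factor. The common action set is essential. If each agent has its own convex set containing the origin, the optimal per-agent regret over large networks and high dimensions is $T^{3/5}(\tau/\rho)^{2/5}$, again up to a logarithmic factor.**

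## I. Introduction

Agents that learn from different data streams often need similar models rather than identical ones. Koppel, Sadler and Ribeiro [2] expressed this by replacing consensus with proximity constraints between neighbors. Bedi, Koppel and Rajawat [1] studied these constraints in adversarial online convex optimization [3] with stale gradients. Both of their applications, field estimation and target localization, bound the Euclidean distance between neighboring actions.

On a network with $M$ edges, the saddle point method of [1] has a regret bound of order $\tau(N+M^2)\sqrt T$ and cumulative violation $\mathcal O(T^{3/4})$. A variant removes the long-run violation at regret $\mathcal O(T^{3/4})$. Both allow violations in individual slots and exchange multipliers without delay, and the guarantee per agent deteriorates as the network grows. This leaves open a basic question about the proximity model. Can an arbitrarily large asynchronous network keep its constraints at all times and still learn, per agent, about as fast as a single learner?

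For a centralized learner, the long-term guarantees of [4] have been improved to $\mathcal O(\sqrt T)$ regret with bounded violation [5] and with no violation in any round [6]. Violation-free distributed methods exist for static objectives [7]. Recent distributed online methods for coupled constraints reach $\mathcal O(\sqrt T)$ regret and violation, with factors polynomial in the network size and the inverse spectral gap [8]. For consensus problems, a polynomial dependence on the spectral gap is unavoidable in the worst case [9], and it persists under feedback delays [10]. One can always stay feasible by flooding all gradients and running a delayed centralized method [11]. On a graph of diameter $D$ this gives regret $\mathcal O(\sqrt{\tau DT})$ per agent, which is vacuous once $D\ge T/\tau$.

The contributions of this work are as follows. They concern bounded actions and gradients, known delay bounds, and unrestricted messages and computation.

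- For a common action set, as in [1], we obtain per-agent regret $\mathcal O(\sqrt{\tau T/\rho}\log^{5/2}(NT))$ with no violation in any slot, on every connected graph (Theorem 1). The inverse tolerance takes the place of the diameter.
- We prove a lower bound $\Omega(\sqrt{\tau T/\rho})$ per agent on sufficiently long paths, already for scalar actions (Theorem 2).
- For private action sets containing the origin, we show that the optimal exponent of $T$, over large networks and high dimensions, is $3/5$ (Theorem 3).

Two ingredients appear to be new. The first is a rule for gluing local solutions whose cost is quadratic in the inverse of their radius. The second is a regularizer built from the metric that the constraint slacks induce on the agents. The other tools are known. Averaging solutions on overlapping clusters appears in local linear programming [12] and Lipschitz extension [13]. Adding the outputs of learners at several scales or on several subgraphs appears in [14], [15]. We also use random metric partitions [16], [17], interleaved copies of a learner [11], and the projection reduction of [18].

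Sec. II formulates the problem and Sec. III develops the algorithm. Sec. IV states the assumptions and regret bounds, Sec. V gives applications, and Sec. VI concludes. All proofs are in the appendices.

*Notations:* The norm $\|\cdot\|$ is Euclidean, and $\operatorname{dir}(v)=v/\|v\|$ with $\operatorname{dir}(0)=0$. For a probability vector $\mu$ on agents, $\langle x,y\rangle_\mu=\sum_i\mu_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_\mu$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences. Throughout, $\Lambda=10\ln(2NT)$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents and hop distance $d$. In slot $t=1,\dots,T$, agent $i$ plays $x_{i,t}\in\mathcal X_i\subset\mathbb R^p$ and incurs a convex loss $f_{i,t}(x_{i,t})$. Each edge has a tolerance $\rho_{ij}\ge\rho$, where $\rho\in(0,1]$. The feasible set and the regret are

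$$\mathcal K=\{x:\ x_i\in\mathcal X_i\ \ \forall i,\quad \|x_i-x_j\|\le\rho_{ij}\ \ \forall (i,j)\in\mathcal E\},$$

$$\mathbf{Reg}_T=\sum_{t=1}^T\sum_{i}f_{i,t}(x_{i,t})-\min_{u\in\mathcal K}\sum_{t=1}^T\sum_i f_{i,t}(u_i).$$

The constraint $\frac12\|x_i-x_j\|^2\le\gamma_{ij}$ of [1] corresponds to $\rho_{ij}=\sqrt{2\gamma_{ij}}$. An algorithm is *safe* if $x_t\in\mathcal K$ in every slot, for all losses and delays (almost surely, if it is randomized). As in [2], the constraint concerns actions played in the same slot. The discrepancy in [1] pairs actions from different slots when delays are unequal, and we do not treat that variant.

Fix an integer $\tau\ge1$. A subgradient $g_{i,t}$ of $f_{i,t}$ at $x_{i,t}$ reaches agent $i$ by the end of slot $t+\tau$. A message sent to a neighbor at the start of slot $t$ arrives by the start of slot $t+\tau$. Both carry time stamps. The agents know the graph, the sets, the tolerances, $T$, $\tau$ and the current slot.

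**Example (A taut chain).** Consider scalar actions on a path whose two halves are pulled in opposite directions by their losses. The best configuration makes the constraints tight, but it can still be translated as a whole. A gradient at one end then calls for a move by every agent, including those that have not yet heard of it. The constraints are invariant under such translations, so they are not strongly convex.

## III. Algorithm Development

We first reduce the problem to balls of moderate radius. We then design a learner for one ball under an idealized communication schedule, and finally implement that schedule under delays.

For a connected induced subgraph $\mathcal U$, let $\mathcal K_{\mathcal U}$ be its feasible set and let $\mu$ be a positive probability vector on its agents. A *local learner with regret $R$* is a deterministic protocol on $\mathcal U$ that obeys the delays of Sec. II and has the following property. For every sequence of feedback vectors with $\|g_{i,t}\|\le1$, it outputs points $a_t\in\mathcal K_{\mathcal U}$ satisfying

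$$\sum_{t=1}^T\langle g_t,a_t-u\rangle_\mu\le R\qquad\text{for all }u\in\mathcal K_{\mathcal U}.$$

### A. Gluing local learners

Fix $\kappa\in(0,1/4]$ and put

$$\beta=\kappa\rho/6,\qquad r=\lceil\beta^{-1}\ln(8N/\beta^2)\rceil .$$

Let $\mathcal B_c$ be the ball of hop radius $r$ around agent $c$. Define

$$w_{ci}=\frac{e^{-\beta d(c,i)}\mathbf 1\{i\in\mathcal B_c\}}{\sum_{c'\in\mathcal B_i}e^{-\beta d(c',i)}},\qquad W_c=\sum_iw_{ci},\qquad \mu^c_i=\frac{w_{ci}}{W_c}.$$

Every ball $\mathcal B_c$ runs a local learner with weights $\mu^c$. In each slot, agent $i$ thus holds one proposal $a_i^c$ for each ball containing it. It computes their mean and spread,

$$q_i=\sum_cw_{ci}a^c_i,\qquad \sigma_i=\sum_cw_{ci}\|a_i^c-q_i\|,$$

and plays

$$x_i=(1-\theta_i)q_i,\qquad\theta_i=\kappa\sigma_i+4\kappa^2.\tag{1}$$

Let $n_i^c=\operatorname{dir}(a^c_i-q_i)$ and $\bar n_i=\sum_cw_{ci}n_i^c$. When the subgradient $g_i$ of this slot arrives, agent $i$ gives learner $c$ the feedback

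$$g_i^c=\tfrac12\big(g_i+\kappa(n_i^c-\bar n_i)\big).\tag{2}$$

The second term charges the learners for the shrinkage caused by their disagreement.

### B. A learner for one ball

Suppose that $\mathcal U$ has diameter at most $B=2^K$, with $K\ge1$, and that $\mu_i\ge e^{-\Lambda}$ for all $i\in\mathcal U$. In the *idealized schedule*, rounds form blocks of length $B$ and feedback is immediate. After the $n$th round of a block, the agents may communicate over $2^{\nu(n)}$ hops, where $2^{\nu(n)}$ is the largest power of two dividing $n$.

The learner holds an anchor fixed during each block and adds fast corrections to it. For $z\in\mathcal K_{\mathcal U}$, define the *slack* of an edge by

$$s_{ij}(z)=\sqrt{\rho_{ij}^2-\|z_i-z_j\|^2},$$

and let $\delta_z$ be the shortest-path pseudometric on $\mathcal U$ with these edge lengths. The anchor is selected with the regularizer

$$\Psi(z)=\tfrac12\|z\|_\mu^2+12e^4\Lambda\sum_{k=0}^K2^{-k}\psi_k(z),\qquad
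\psi_k(z)=\sum_i\mu_i\ln\sum_j\mu_j\,e^{-4^k\delta_z(i,j)}.\tag{3}$$

It forces agents that are close in $\delta_z$ to change their anchors by nearly the same vector. The next change of the anchor is then approximately a sum of translations of clusters, and these can be learned during the block.

The clusters come from the following standard result [16], [17]. For every pseudometric $\delta$ on at most $N$ points and every $\lambda>0$, there is a random partition into cells of diameter at most $\lambda$ that separates any $i,j$ with probability at most $C\ln(2N)\,\delta(i,j)/\lambda$. For a geometric sequence of scales with ratio at least two, we intersect each partition with those at all larger scales. This makes them nested and at most doubles the bound. Hence, for an absolute constant $C_1\ge1$, we have two families:

- Nested random partitions $\mathcal S_0,\dots,\mathcal S_K$, increasingly fine. The cells of $\mathcal S_k$ have $\delta_z$-diameter at most $4^{-k}$, and edge $(i,j)$ is cut with probability at most $C_1\Lambda4^ks_{ij}(z)$.
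- Nested random partitions $\mathcal H_0,\dots,\mathcal H_K$, increasingly coarse, with $\mathcal H_K=\{\mathcal U\}$. Agents in a cell of $\mathcal H_\nu$ are within $2^\nu$ hops in $\mathcal U$, and an edge is cut with probability at most $C_1\Lambda2^{-\nu}$.

Take the families independent. Write $\wedge$ for common refinement, and $\Pi[\mathcal P]$ for the operator that replaces each entry by the $\mu$-average over its cell of $\mathcal P$. It is an orthogonal projection for $\langle\cdot,\cdot\rangle_\mu$. For a step size $\eta>0$, set

$$\vartheta=(4C_1\Lambda\eta B)^2+5C_1\Lambda K\eta/\rho.\tag{4}$$

**Algorithm 1** (Anchor with cluster corrections). For each block $b=1,2,\dots$:

1. Every agent computes the minimizer $z_b$ over $\mathcal K_{\mathcal U}$ of
$$F_b(z)=\eta\sum_{b'<b}\langle G_{b'},z\rangle_\mu+\Psi(z),$$
and the law of $(\mathcal S_k)$ for $\delta_{z_b}$. Set $\xi^k_1=0$ for $k=0,\dots,K$.
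2. For $n=1,\dots,B$, output
$$y_n=\frac1{1+\vartheta}\Big(z_b+\mathbb E\sum_{k=0}^K\xi_n^k\Big)$$
and receive $g_n$. If $n<B$, update for every $k$
$$\xi^k_{n+1}=\Pi[\mathcal S_k\wedge\mathcal H_{\nu(n)}]\big(\xi^k_n-\eta8^{-k}g_n\big).$$
3. Flood $G_b=\sum_{n=1}^Bg_n$ through $\mathcal U$.

The agents keep one copy of the corrections for each of the finitely many outcomes of the partitions. The expectation is therefore exact, and the algorithm is deterministic. Steps 2 and 3 respect the idealized schedule.

### C. Implementation under delays

Suppose that all action sets equal $\mathcal X$. Group the slots into *frames* of length $\tau$. Round $n$ of a block is given one *active* frame, one frame to wait for feedback, and $2^{\nu(n)}$ frames to communicate. A block then takes $L=B(3+K/2)$ frames.

Run $L$ copies of Algorithm 1, started in frames $1,0,\dots,2-L$. Feedback outside slots $1,\dots,T$ is zero, so the part before slot 1 can be precomputed. In each slot, agent $i$ averages its outputs in the active copies to obtain $\bar y_i$, and proposes the projection $a_i=\mathcal P_{\mathcal X}(\bar y_i)$. It converts its feedback $g_i$ into

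$$\tilde g_i=\tfrac12\big(g_i+\operatorname{dir}(\bar y_i-a_i)\big).$$

Each active copy receives the average of $\tilde g$ over the frame.

**Proposition 1** *Suppose that, for all feedback of norm at most one per agent, the outputs of Algorithm 1 satisfy the edge constraints and its regret against $\mathcal K_{\mathcal U}$ over any number $J$ of blocks is at most $R_0+R_1BJ$, where $R_0,R_1\ge0$. Then the implementation above is a local learner with regret*

$$R=2\tau(3+K/2)R_0+2R_1(T+2\tau L).$$

## IV. Regret Bounds

The following assumptions hold throughout. The unit bounds are a normalization, undone in Sec. V.

**Assumption 1** *Each $\mathcal X_i$ is convex and compact, contains the origin, and lies in the unit ball.*

**Assumption 2** *The losses are convex, and the observed subgradients have norm at most one.*

**Assumption 3** *Gradient and message delays are arbitrary subject to the bound $\tau$ of Sec. II.*

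The first lemma bounds the cost of gluing. It does not need a common action set.

**Lemma 1** *If every ball runs a local learner with regret $R$, then rule (1)–(2) is safe and $\mathbf{Reg}_T\le N(2R+4\kappa^2T)$.*

The next two lemmas concern the setting of Sec. III-B. Although the range of $\Psi$ is only $\mathcal O(\Lambda^2)$, it strongly penalizes relative motion inside clusters of small slack.

**Lemma 2** *Let $F$ be the sum of $\Psi$ and a linear function, and let $z$ minimize $F$ over $\mathcal K_{\mathcal U}$. For $k=0,\dots,K$, let $\mathcal S_k$ be any partition into cells of $\delta_z$-diameter at most $4^{-k}$. Then, for every $z+\Delta\in\mathcal K_{\mathcal U}$,*

$$F(z+\Delta)-F(z)\ge\tfrac12\|\Delta\|_\mu^2+\tfrac12\sum_{k=0}^K8^{k+1}\|\Delta-\Pi[\mathcal S_k]\Delta\|_\mu^2 .$$

A minimizer exists by continuity, and the lemma shows that it is unique.

**Lemma 3** *The outputs of Algorithm 1 satisfy all edge constraints. Its regret over $J$ blocks is at most $C\Lambda^2/\eta+(\eta+\vartheta)BJ$.*

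Gluing favors large balls, while the first term of (4) favors small ones. Both costs are of order $\sqrt T$ when the radius is about $T^{1/4}$. This gives the main result.

**Theorem 1** *Suppose that all agents have the same action set. For every connected graph, every dimension $p$ and all tolerances $\rho_{ij}\ge\rho$, there is a deterministic safe algorithm with*

$$\mathbf{Reg}_T\le C\,N\sqrt{\tau T/\rho}\;\ln^{5/2}(2NT).$$

**Theorem 2** *Let $\rho\le1/3$, $N\ge1/\rho$ and $T\ge\tau/\rho$. Consider the path on $N$ agents with $\mathcal X_i=[-1,1]$, all tolerances equal to $\rho$, and all messages taking $\tau$ slots. For every safe algorithm, possibly randomized, there is a sequence of linear losses with*

$$\mathbb E\,\mathbf{Reg}_T\ge c_0N\sqrt{\tau T/\rho}.$$

**Remark 1** Theorem 2 establishes optimality in the worst case over graphs. On a graph of diameter $D<1/\rho$, flooding gives the smaller bound $\mathcal O(N\sqrt{\tau DT})$.

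### A. Regret bounds with private action sets

The common action set is used only once. In Proposition 1, projecting two points onto the same convex set does not increase their distance. Without this property the rate itself changes.

**Theorem 3** *Let the sets $\mathcal X_i$ be arbitrary subject to Assumption 1.*

*(a) On every connected graph there is a deterministic safe algorithm with*

$$\mathbf{Reg}_T\le C\,N\,T^{3/5}(\tau/\rho)^{2/5}\ln^{2/5}(2NT).$$

*(b) Let $\rho\le1/3$, $T\ge C\tau/\rho$ and $N\ge32T/\tau$. There are a connected graph on $N$ agents and action sets in dimension $p\le T+3$ with the following property. When all tolerances equal $\rho$ and all messages take $\tau$ slots, every safe algorithm, possibly randomized, has*

$$\mathbb E\,\mathbf{Reg}_T\ge c_0N\,T^{3/5}(\tau/\rho)^{2/5}$$

*on some sequence of affine losses.*

**Remark 2** Both lower bounds hold even if each agent sees its entire loss function at the end of the slot. They come from communication delay alone.

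## V. Applications

Suppose that the common action set contains the origin and lies in the ball of radius $R_{\mathcal X}$ around it. Suppose also that subgradients are bounded by $L_f$, and that $\rho\le R_{\mathcal X}$ bounds the tolerances from below. Rescaling Theorem 1 bounds the average excess loss per agent and slot:

$$\frac{\mathbf{Reg}_T}{NT}\le C\,L_fR_{\mathcal X}\sqrt{\frac{\tau R_{\mathcal X}}{\rho T}}\;\ln^{5/2}(2NT).\tag{5}$$

In the random field problem of [1], the losses are squared residuals of linear observations, so (5) applies when the observations and observation matrices are bounded. Enlarging the monitored region at fixed tolerances then increases the time needed for a given accuracy only polylogarithmically.

In the target localization problem of [1], the loss is the squared distance to a line of sight. Bound (5) applies when the cameras stay in a bounded region and share a bounded convex search area. Neighboring cameras then report compatible positions in every slot, starting from the first.

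## VI. Conclusion

With a common action set, Euclidean proximity constraints can be enforced in every slot, on any connected network with bounded delays, at per-agent regret $\sqrt{\tau T/\rho}$ up to logarithms. This is optimal in the worst case. Private action sets raise the worst-case exponent of $T$ to $3/5$. These results concern the information available to the agents, and the algorithm is much heavier than a saddle point iteration. It remains open whether short messages suffice for the same rates, and what the exponent is for private sets in a fixed dimension.

## Appendix A: Proof of Lemma 1

*Safety.* Since $\sigma_i^2\le\sum_cw_{ci}\|a_i^c\|^2\le1$, we have $\theta_i\le1/2$, and so $x_i\in\mathcal X_i$.

Fix an edge $(i,j)$, and let $\mathcal C$ be the set of centers whose balls contain both endpoints. Let $k\in\{i,j\}$. A center outside $\mathcal C$ with $w_{ck}>0$ is at distance exactly $r$ from $k$. Such centers have total weight at most $Ne^{-\beta r}\le\beta^2/8$.

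Let $\pi^k$ be the distribution $w_{\cdot k}$ conditioned on $\mathcal C$, and put $\pi=\pi^i$. Then $\sum_c|\pi^k_c-w_{ck}|\le\beta^2/4$. Since $\pi^k_c\propto e^{-\beta d(c,k)}$ on $\mathcal C$, we also have $|\pi_c-\pi^k_c|\le(e^{2\beta}-1)\pi^k_c\le3\beta\pi_c^k$. Using $\|a^c_k-q_k\|\le2$, we obtain

$$\sum_c|\pi_c-w_{ck}|\,\|a^c_k-q_k\|\le3\beta(\sigma_k+\beta^2/2)+\beta^2/2\le3\beta\sigma_k+\beta^2 .$$

Define $\tilde q_k=\sum_c\pi_ca^c_k$ and $\tilde\sigma_k=\sum_c\pi_c\|a_k^c-\tilde q_k\|$. The last display gives

$$\|\tilde q_k-q_k\|\le3\beta\sigma_k+\beta^2,\qquad|\tilde\sigma_k-\sigma_k|\le2(3\beta\sigma_k+\beta^2)\le8\beta.\tag{6}$$

Every learner in $\mathcal C$ respects the edge. The variance decomposition, followed by Jensen's inequality and the triangle inequality, yields

$$\begin{aligned}\rho_{ij}^2&\ge\sum_c\pi_c\|a^c_i-a^c_j\|^2\\&=\|\tilde q_i-\tilde q_j\|^2+\sum_c\pi_c\|(a_i^c-\tilde q_i)-(a_j^c-\tilde q_j)\|^2\\&\ge\|\tilde q_i-\tilde q_j\|^2+(\tilde\sigma_i-\tilde\sigma_j)^2.\end{aligned}\tag{7}$$

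Relations (6) and (7) are symmetric in $i$ and $j$, so assume $\sigma_i\ge\sigma_j$. Write $x_i-x_j=(1-\theta_i)(q_i-q_j)-\kappa(\sigma_i-\sigma_j)q_j$. Then

$$\begin{aligned}\|x_i-x_j\|&\le(1-\theta_i)\|\tilde q_i-\tilde q_j\|+\kappa|\tilde\sigma_i-\tilde\sigma_j|+6\beta\sigma_i+2\beta^2+16\kappa\beta\\&\le\rho_{ij}\sqrt{(1-\theta_i)^2+\kappa^2}+\rho(\kappa\sigma_i+3\kappa^2)\\&\le\rho_{ij}(1-\theta_i+\kappa\sigma_i+4\kappa^2)=\rho_{ij}.\end{aligned}$$

The first line uses (6). The second uses (7), Cauchy–Schwarz and $\beta=\kappa\rho/6$. The third uses $\theta_i\le1/2$.

*Regret.* For any $u\in\mathcal K$ we have $\sigma_i=\sum_cw_{ci}\langle n^c_i-\bar n_i,a^c_i-u_i\rangle$. Hence, in each slot,

$$f_i(x_i)-f_i(u_i)\le\langle g_i,q_i-u_i\rangle+\kappa\sigma_i+4\kappa^2=2\sum_cw_{ci}\langle g^c_i,a^c_i-u_i\rangle+4\kappa^2 .$$

The vectors $g_i^c$ have norm at most one, and $u$ restricts to a feasible point of each ball. Summing over agents and slots gives at most $2R\sum_cW_c+4\kappa^2NT$. Finally, $\sum_cW_c=N$. ∎

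## Appendix B: Proof of Lemma 2

Put $z'=z+\Delta$ and $z^\alpha=z+\alpha\Delta$ for $\alpha\in(0,1)$. For a function $\phi$, write

$$J_\alpha(\phi)=(1-\alpha)\phi(z)+\alpha\phi(z')-\phi(z^\alpha).$$

Since $F(z^\alpha)\ge F(z)$, we have $F(z')-F(z)\ge J_\alpha(\Psi)/\alpha$. As $\alpha\to0$, the quadratic part of $\Psi$ contributes $\frac12\|\Delta\|_\mu^2$. By (3), it suffices to show, with $\lambda=4^{-k}$, that

$$\liminf_{\alpha\to0}\frac{J_\alpha(\psi_k)}\alpha\ge\frac{\|\Delta-\Pi[\mathcal S_k]\Delta\|_\mu^2}{3e^4\Lambda\lambda^2}.\tag{8}$$

*Concavity of the slack metric.* On each edge,

$$\begin{aligned}s_{ij}(z^\alpha)^2&=(1-\alpha)s_{ij}(z)^2+\alpha s_{ij}(z')^2+\alpha(1-\alpha)\|\Delta_i-\Delta_j\|^2\\&\ge\big((1-\alpha)s_{ij}(z)+\alpha s_{ij}(z')\big)^2+\alpha(1-\alpha)\|\Delta_i-\Delta_j\|^2.\end{aligned}$$

Take square roots, sum along any path, and apply the triangle inequality in $\mathbb R^{1+p}$. With $\bar\delta=(1-\alpha)\delta_z+\alpha\delta_{z'}$, this gives, for every pair of agents,

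$$\delta_{z^\alpha}(i,j)^2\ge\bar\delta(i,j)^2+\alpha(1-\alpha)\|\Delta_i-\Delta_j\|^2 .$$

Let $\omega_{ij}=\|\Delta_i-\Delta_j\|^2/(2\delta_z(i,j)+\lambda)$. For all small $\alpha$ and all pairs, $2\bar\delta(i,j)+\alpha\omega_{ij}\le(1-\alpha)(2\delta_z(i,j)+\lambda)$. It follows that

$$\delta_{z^\alpha}(i,j)\ge\bar\delta(i,j)+\alpha\omega_{ij}.$$

*Curvature of $\psi_k$.* The function $\Phi(\delta)=\sum_i\mu_i\ln\sum_j\mu_je^{-\delta(i,j)/\lambda}$ is smooth, convex and decreasing in each entry. Hence $J_\alpha(\psi_k)\ge\Phi(\bar\delta)-\Phi(\bar\delta+\alpha\omega)$ for small $\alpha$, and

$$\liminf_{\alpha\to0}\frac{J_\alpha(\psi_k)}\alpha\ge\frac1\lambda\sum_{i,j}\mu_iP_{ij}\omega_{ij},\qquad P_{ij}=\frac{\mu_je^{-\delta_z(i,j)/\lambda}}{Z_i}.\tag{9}$$

Here $Z_i$ normalizes row $i$, and $Z_i\ge\mu_i\ge e^{-\Lambda}$. The relative entropy of $P_{i\cdot}$ with respect to $\mu$ is nonnegative, so $\sum_jP_{ij}\delta_z(i,j)\le-\lambda\ln Z_i\le\lambda\Lambda$. Cauchy–Schwarz now gives

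$$\Big(\sum_jP_{ij}\|\Delta_i-\Delta_j\|\Big)^2\le3\lambda\Lambda\sum_jP_{ij}\omega_{ij}.\tag{10}$$

*Passage to the partition.* Choose a representative $o$ in each cell of $\mathcal S_k$. If $i$ lies in that cell, then $\delta_z(i,o)\le\lambda$, so $P_{oj}\le e^2P_{ij}$ for all $j$. Thus

$$\Big\|\Delta_i-\sum_jP_{oj}\Delta_j\Big\|\le e^2\sum_jP_{ij}\|\Delta_i-\Delta_j\| .$$

The subtracted vector is constant on the cell, and $\Pi[\mathcal S_k]\Delta$ is the best cellwise constant approximation of $\Delta$. By (10),

$$\|\Delta-\Pi[\mathcal S_k]\Delta\|^2_\mu\le3e^4\lambda\Lambda\sum_{i,j}\mu_iP_{ij}\omega_{ij}.$$

Together with (9), this proves (8). ∎

## Appendix C: Proof of Lemma 3

*Edge constraints.* Fix a block, an edge $(i,j)$ and an outcome of the partitions, and let $\eta_k=\eta8^{-k}$. Every entry of $\xi^k$ has norm at most $\eta_kB$. So if $\mathcal S_k$ cuts the edge, then $\|\xi_i^k-\xi_j^k\|\le2\eta_kB$.

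Let $\nu^*$ be the least $\nu$ for which $\mathcal H_\nu$ does not cut the edge. If $\mathcal S_k$ does not cut it, both endpoints lie in one cell of $\mathcal S_k\wedge\mathcal H_{\nu^*}$. The correction $\xi^k$ is constant on this cell at the start of the block and after every $2^{\nu^*}$ rounds. In between, each gradient step increases the diameter of its values on the cell by at most $2\eta_k$. Each averaging step acts within the cell and cannot increase that diameter. Hence $\|\xi^k_i-\xi^k_j\|\le2\eta_k2^{\nu^*}$. Moreover,

$$\mathbb E\,2^{\nu^*}=1+\sum_{\nu<K}2^\nu\,\mathbb P(\mathcal H_\nu\text{ cuts the edge})\le2C_1\Lambda K .$$

Write $z=z_b$ and $s=s_{ij}(z)$. Combining the two cases,

$$\mathbb E\sum_k\|\xi^k_i-\xi^k_j\|\le\sum_k2\eta_k\big(C_1\Lambda4^kBs+2C_1\Lambda K\big)\le4C_1\Lambda\eta Bs+5C_1\Lambda K\eta .$$

Since $\|z_i-z_j\|^2+s^2=\rho_{ij}^2$, Cauchy–Schwarz gives $\|z_i-z_j\|+\epsilon s\le\rho_{ij}(1+\epsilon^2)$ for every $\epsilon\ge0$. Take $\epsilon=4C_1\Lambda\eta B$. By (4), the point $(1+\vartheta)y_n$ has length at most $(1+\vartheta)\rho_{ij}$ on the edge, as required.

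*Regret.* Fix a block $b$ and an outcome of the partitions. Put $\Delta=z_{b+1}-z_b$ and $\Pi_k=\Pi[\mathcal S_k]$. Decompose $\Delta=\sum_{k=0}^{K+1}\Delta^k$, where

$$\Delta^0=\Pi_0\Delta,\qquad\Delta^k=(\Pi_k-\Pi_{k-1})\Delta\quad(1\le k\le K),\qquad\Delta^{K+1}=\Delta-\Pi_K\Delta .$$

By nesting, $\|\Delta^k\|_\mu\le\|\Delta-\Pi_{k-1}\Delta\|_\mu$ for $k\ge1$. Lemma 2 therefore gives

$$\tfrac12\sum_{k=0}^{K+1}8^k\|\Delta^k\|_\mu^2\le F_b(z_{b+1})-F_b(z_b).\tag{11}$$

For $k\le K$, the vector $\Delta^k$ is constant on the cells of $\mathcal S_k$, so it is fixed by every projection applied to $\xi^k$. Hence

$$\|\xi^k_{n+1}-\Delta^k\|_\mu^2\le\|\xi_n^k-\Delta^k\|_\mu^2-2\eta_k\langle g_n,\xi^k_n-\Delta^k\rangle_\mu+\eta_k^2,$$

where $\xi^k_{B+1}$ is defined by the same update for the analysis. Telescoping this, and using Young's inequality for the last component, we get

$$\sum_{n=1}^B\langle g_n,\xi_n^k-\Delta^k\rangle_\mu\le\frac{\|\Delta^k\|_\mu^2}{2\eta_k}+\frac{\eta_kB}2,\qquad-\langle G_b,\Delta^{K+1}\rangle_\mu\le\frac{\|\Delta^{K+1}\|^2_\mu}{2\eta_{K+1}}+\frac{\eta_{K+1}B^2}2 .$$

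Since $8^K=B^3$, the terms not involving $\Delta$ sum to at most $\eta B$. Add these inequalities, apply (11), and average over the partitions:

$$\sum_{n=1}^B\langle g_n,(1+\vartheta)y_n\rangle_\mu\le\langle G_b,z_{b+1}\rangle_\mu+\frac{F_b(z_{b+1})-F_b(z_b)}\eta+\eta B=\frac{F_{b+1}(z_{b+1})-F_b(z_b)}\eta+\eta B .$$

Now sum over $J$ blocks and use $F_{J+1}(z_{J+1})\le F_{J+1}(u)$. The regret of the points $(1+\vartheta)y_n$ is at most $(\Psi(u)-\Psi(z_1))/\eta+\eta BJ$. Since $-\Lambda\le\psi_k\le0$, we have $\Psi(u)-\Psi(z_1)\le C\Lambda^2$. The lemma follows from

$$\langle g_n,y_n-u\rangle_\mu\le\frac{\langle g_n,(1+\vartheta)y_n-u\rangle_\mu}{1+\vartheta}+\vartheta .\qquad∎$$

## Appendix D: Proofs of Proposition 1 and Theorem 1

*Proposition 1.* The average $\bar y$ satisfies the edge constraints by convexity. The projection $\mathcal P_{\mathcal X}$ is nonexpansive, so $a\in\mathcal K_{\mathcal U}$. For $u_i\in\mathcal X$,

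$$\langle g_i,a_i-\bar y_i\rangle\le\|\bar y_i-a_i\|\le\langle\operatorname{dir}(\bar y_i-a_i),\bar y_i-u_i\rangle .$$

Thus $\langle g_i,a_i-u_i\rangle\le2\langle\tilde g_i,\bar y_i-u_i\rangle$, and $\|\tilde g_i\|\le1$.

The copies realize all $L$ shifts of a schedule with $B$ active frames per period. Exactly $B$ copies are therefore active in every frame of the horizon. It follows that $\sum_t\langle\tilde g_t,\bar y_t-u\rangle_\mu$ equals $\tau/B$ times the sum of the regrets of the $L$ copies. Each copy needs at most $T/(\tau L)+2$ blocks to cover the horizon, which gives the stated bound. ∎

*Theorem 1.* Set

$$\kappa^4=\frac{\Lambda^5\tau}{\rho T},\qquad\eta=\sqrt{\frac{\Lambda\tau\rho}T}.$$

We must show $\mathbf{Reg}_T\le C\kappa^2NT$. If $\kappa>1/4$, always playing the origin suffices, since its regret is at most $NT$.

Otherwise $\rho\ge1/T$ and $\kappa\ge T^{-1/4}$, so $\beta r+2\ln N\le1+\ln(288N^3T^{5/2})\le\Lambda$. Consequently,

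$$r\le\frac{6\Lambda}{\kappa\rho},\qquad\mu_i^c\ge\frac{e^{-\beta r}}{N^2}\ge e^{-\Lambda}\quad(i\in\mathcal B_c).\tag{12}$$

Each ball induces a connected graph of diameter at most $2r$. Let $B$ be the least power of two with $B\ge2r$. Then $B\le24\Lambda/(\kappa\rho)$ and $K\le C\Lambda$. Substitution gives

$$\frac{\tau K\Lambda^2}\eta\le C\kappa^2T,\qquad\eta+\vartheta\le C\kappa^2,\qquad\tau L\le CT .$$

By Lemma 3 and Proposition 1, every ball has a local learner with regret at most $C\kappa^2T$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 2

Let $\ell=\lfloor1/(3\rho)\rfloor\ge1/(6\rho)$. Choose at least $N\rho/5$ segments of $3\ell$ consecutive agents, separated by gaps of $\lceil2/\rho\rceil$ agents. Divide time into $\lfloor T/(\tau\ell)\rfloor$ phases of $\tau\ell$ slots. Draw an independent uniform sign for each segment and phase.

Number the agents of a segment $1,\dots,3\ell$, and let $\chi_t$ be its current sign. For $i\le\ell$, agent $i$ has loss $(1+\chi_t)x/2$ and agent $i+2\ell$ has loss $-x/2$. All other losses, including those in leftover slots, are zero.

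Safety implies $x_{i,t}\ge x_{i+2\ell,t}-2\ell\rho$. The loss of the pair is therefore at least

$$\tfrac12\chi_tx_{i+2\ell,t}-(1+\chi_t)\ell\rho.\tag{13}$$

Agent $i+2\ell$ is more than $\ell$ hops from every agent that observes $\chi_t$. Its action is thus independent of $\chi_t$, and the first term of (13) has mean zero.

Take the comparator $u_j=\rho j-\frac12-\frac12\operatorname{sign}(\sum_t\chi_t)$ on each segment. Interpolate linearly across the gaps, and extend it constantly at the ends of the path. It is feasible and attains equality in (13). By Khintchine's inequality, each pair has expected regret at least

$$\tfrac14\,\mathbb E\Big|\sum_t\chi_t\Big|\ge c_0\sqrt{\tau\ell T}.$$

There are at least $N/30$ pairs. Some fixed choice of the signs attains the average, which proves the theorem. ∎

## Appendix F: Proof of Theorem 3

*Part (a).* Set $\kappa^5=\Lambda\tau/(\rho T)$. Again we must show $\mathbf{Reg}_T\le C\kappa^2NT$, and we may assume $\kappa\le1/4$. Then (12) holds as before.

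On each ball, divide time into periods of $(2r+1)\tau$ slots. The feedback of one period can be flooded through the ball during the next. Run projected online gradient descent [3] on the feasible set of the ball, in the norm $\|\cdot\|_{\mu^c}$ and starting from the origin. Use one copy for odd periods and one for even periods. All agents of the ball compute the same feasible iterate, so this is a local learner with regret

$$R\le C\sqrt{r\tau T}\le C\kappa^2T.$$

Lemma 1 gives the claim. ∎

*Part (b).* The construction has many *load* agents, which carry the losses, and long chains of *rod* agents. Each chain carries an amplified copy of one coordinate of the load actions. To react quickly in that coordinate, the loads must slacken the chain, which costs them more than they gain.

Put $q=\lfloor1/(3\rho)\rfloor$ and $S=T/(q\tau)$, and define

$$\ell=\lfloor c_1S^{1/5}\rfloor,\qquad m=\lceil S/\ell\rceil,\qquad A=32\ell,\qquad\epsilon=18A^2/m,\qquad W=\lfloor N/(4\ell)\rfloor .$$

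Since $m\ge\ell^4/c_1^5$, we can choose the absolute constant $c_1\le1$ so that $\sqrt m\ge216A^2$. The assumption $T\ge C\tau/\rho$ ensures $\ell\ge1$. We first build an unscaled system of links, and convert it into a network at the end.

*Agents and links.* Let $e_1,\dots,e_m,h_0,h_1,h_2$ be orthonormal, with the indices of $h$ read modulo 3. Let $\bar h=(h_0+h_1+h_2)/\sqrt3$. Each layer $a=1,\dots,2\ell$ contains $W$ loads, and one rod $(a,k,\chi)$ for each $k\le m$ and $\chi=\pm1$. Their centers are

$$c=(\sqrt2+\sqrt3)h_a\quad\text{for a load},\qquad c=\chi e_k+\sqrt2h_a\quad\text{for a rod}.$$

Link each rod to all loads in its layer and to its successor. The successor of $(a,k,\chi)$ is $(a+1,k,\chi)$ if $a<2\ell$, and $(2\ell,k,-\chi)$ otherwise. Linked centers are at distance 2. Each link imposes $\|x_i-x_j\|^2\le4+2\epsilon$.

A load has the actions $(1-\lambda)c+w$, where $\lambda\in[0,1]$ and $w$ lies in the unit ball of $\operatorname{span}(e_1,\dots,e_m)$. A rod has the actions $(1-o)c+w'+zv$, where $o\in[0,1]$, $|z|\le1$, $w'$ lies in the same ball with $w'\perp e_k$, and

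$$v=\frac{h_{a+1}-h_{a-1}}{\sqrt2}-\frac{\bar h}A-\mathbf 1\{a=2\ell\}\,\frac{\chi e_k+\bar h}2 .$$

We have $\|v\|\le2$. These sets are convex and compact, contain the origin, and lie in the ball of radius 5. An action determines its parameters uniquely.

Expanding the square, each link constraint implies

$$\langle c_i-c_j,\ (x_i-c_i)-(x_j-c_j)\rangle\le\epsilon.\tag{14}$$

Fix $k$, suppress it from the rod indices, and write $w^k=\langle w,e_k\rangle$. For the three kinds of links, (14) reads

$$\begin{aligned}(\sqrt6-1)o_{a,\chi}+z_{a,\chi}/A-(3+\sqrt6)\lambda-\chi w^k&\le\epsilon,\\z_{a+1,\chi}-z_{a,\chi}-2o_{a,\chi}-2o_{a+1,\chi}&\le\epsilon,\\-z_{2\ell,+}-z_{2\ell,-}-2o_{2\ell,+}-2o_{2\ell,-}&\le\epsilon.\end{aligned}\tag{15}$$

*Consequence of feasibility.* Let $\zeta_k=(z_{2\ell,+}-z_{2\ell,-})/2$ and $O=\sum_{a,\chi}o_{a,\chi}\ge0$. The last two lines of (15) give

$$z_{a,\chi}\ge\chi\zeta_k-4O-2\ell\epsilon.$$

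Let $\lambda_a$ and $w_a$ be averages over the loads of layer $a$. The first line of (15) then gives, for both signs,

$$6\lambda_a+\chi w_a^k\ge o_{a,\chi}+\frac{\chi\zeta_k}A-\frac O{8\ell}-2\epsilon.\tag{16}$$

Averaging (16) over $\chi$ and summing over all layers yields $6\sum_a\lambda_a\ge O/4-4\ell\epsilon$. Add to this the sum of (16) over $a\le\ell$ for one fixed sign. We obtain

$$6\sum_{a\le2\ell}\lambda_a+\sum_{a\le\ell}(6\lambda_a+\chi w^k_a)\ge\frac{\chi\zeta_k}{32}-6\ell\epsilon.\tag{17}$$

*Losses and comparator.* Divide time into $m$ phases of $q\ell\tau$ slots, the last possibly shorter. Draw independent uniform signs $\chi_1,\dots,\chi_m$. In phase $k$, a load in layer $a$ has loss

$$6\lambda+\mathbf 1\{a\le\ell\}(6\lambda+\chi_kw^k).$$

This is affine in its action, with gradient norm at most 4. Rods have zero loss. By (17), every feasible point has total loss at least $W(\chi_k\zeta_k/32-6\ell\epsilon)$.

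For the comparator, set all $\lambda$ and $o$ to zero, and give every load $w=-m^{-1/2}\sum_k\chi_ke_k$. Give rod $(a,k,\chi)$ the parameters $w'=w-w^ke_k$ and $z=A\chi w^k$, so that $|z|=A/\sqrt m\le1$. All left sides of (15) vanish. Each displacement $x_i-c_i$ is within $3A/\sqrt m$ of $w$, so every squared link length is at most $4+36A^2/m=4+2\epsilon$. The comparator is therefore feasible. Its total loss is $-W\ell/\sqrt m$ in every slot.

*Conversion into a network.* Scale space by $\varsigma=q\rho/\sqrt{4+2\epsilon}\in[1/18,1/6]$, and scale loss values by $\varsigma/4$. Assumptions 1 and 2 now hold, and each link has tolerance $q\rho$.

Replace each link between rods by a path of $q$ edges. Replace the links from a rod to its loads by a path of $q-1$ edges whose far end is adjacent to all those loads. Give every edge tolerance $\rho$. The new relay agents have the unit ball as action set and zero loss. Safety implies all link constraints by the triangle inequality. The comparator extends to the relays by equal spacing, because the loads of a layer share one comparator action.

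There are at most $8q\ell m\le16T/\tau\le N/2$ rods and relays, and at most $N/2$ loads. Attach further zero-loss agents, with the unit ball as action set, as leaves to reach exactly $N$ agents.

*Regret.* The quantity $\zeta_k$ is determined by two rods in layer $2\ell$. They are at least $q\ell$ hops from every agent that observes $\chi_k$, so $\mathbb E[\chi_k\zeta_k]=0$ throughout phase $k$. Also, $\sqrt m\ge216A^2$ gives $6\epsilon\le1/(2\sqrt m)$. Using $W\ell\ge N/8$ and $m\le2S/\ell$, we conclude that

$$\mathbb E\,\mathbf{Reg}_T\ge\frac\varsigma4\,TW\ell\Big(\frac1{\sqrt m}-6\epsilon\Big)\ge c_0\frac{NT}{\sqrt m}\ge c_0NTS^{-2/5}\ge c_0NT^{3/5}(\tau/\rho)^{2/5}.$$

Some fixed choice of the signs attains this bound. ∎
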